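# Size-Independent Stabilizability and Norm-Optimal Control subject to Quadratically Invariant Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a discrete-time linear time-invariant (LTI) plant $(A,B,C)$ is spread over a finite network. Its controller must obey sparsity and delay constraints that are quadratically invariant (QI) with respect to the graph of the realization. Known tests decide whether such a controller can stabilize the plant, but the best closed-loop gain may still diverge as the network grows. This paper gives a necessary and sufficient condition for that gain to remain bounded when $\alpha=1+\|A\|+\|B\|+\|C\|$ does. We take several copies of the plant, retime them at each node with a lossless filter, and let $\delta$ be the worst Hautus margin so obtained. The optimal $\ell^2$ gain lies between $1/\delta$ and $(5\alpha/\delta)^{25(\alpha/\delta)^2}$, whatever the graph, the number of nodes and their dimensions. It equals the supremum of the centralized optima of the retimed plants, even if nonlinear controllers are allowed. We also determine when one copy is enough. On a family of bounded-degree graphs, the one-copy margin controls the gain for all plants, of arbitrary node dimensions, and all such constraints if and only if the family has subexponential growth.

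## I. Introduction

This paper concerns output-feedback stabilization of large networks whose controllers receive each measurement with a prescribed delay, or not at all. For such plants stability alone is a weak guarantee. Every member of a family of networks may be stabilizable while the unavoidable amplification of disturbances tends to infinity.

### A. Previous Results

Funnel causality [3] and quadratic invariance [2] make constrained controller design convex. Sabău and Martins [1] settled the existence of a stabilizing controller under QI sparsity constraints. They reduced it to exact model matching and obtained a Youla-like parametrization. State-space conditions appear in [5], delay constraints are treated in [6], and parametrizations by closed-loop maps are given in [7], [8]. These results concern one plant at a time. Size-independent results have typically relied on spatial invariance [3], [9] or on subexponential growth of the graph [10], [11].

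Operator theory points to two difficulties in removing these restrictions. Arveson's distance formula [12] reduces totally ordered constraints to tests on cuts, but Davidson and Power [13] showed that it fails, by arbitrarily large factors, for partial orders. In addition, pointwise rank conditions on a general $H^\infty$ matrix give no dimension-free bound on its stable inverses [15].

### B. Contributions of this paper

We study the size-independent form of the problem posed in [1].

**Problem I.1.** A family of networked plants with uniformly bounded state-space matrices is given, each with a constraint that is QI for its realization. When do there exist admissible controllers with uniformly bounded closed-loop gains? When they exist, describe all LTI solutions and find the optimal gain.

For finite discrete-time networks, we prove the following.

1. A Hautus test with matrix-valued spatial weights is necessary and sufficient, with explicit constants and no assumption on the graph (Theorem IV.3). The upper bound is sharp up to a constant and a logarithm in its exponent.
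2. The constrained optimal gain is exactly a supremum of centralized optimal gains (Theorem IV.5).
3. The test with scalar weights is insufficient, even for scalar nodes on graphs of degree at most six (Proposition V.2). For bounded-degree graphs and unrestricted node dimensions, it is sufficient precisely under subexponential growth (Theorem V.3).

Several tools are borrowed. The closed-loop equations are those of [7], and scalar retiming comes from [21]. Solving Bézout equations by weighted $\bar\partial$ estimates goes back to Hörmander [16], and the exponential conjugation in Section V is that of [22]. Testing on several copies is standard in the theory of distance formulas [18]. Our Gaussian treatment of nonlinear controllers follows team theory [19], [20]. The counterexamples turn the tensor-product idea of [13], applied to the $3\times3$ gap of [14], into a local dynamical system.

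### C. Paper organization

Sections II and III introduce the plant, the constraints and the margin. Section IV contains the main result, a parametrization and the formula for the optimal gain. Section V treats scalar weights, and Section VI concludes. Appendix I completes the proof of Theorem V.3, and Appendix II states the analytic estimate that we use.

## II. Preliminaries

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\lambda$ | The unit delay. |
| $F(t)$ | Coefficient of $\lambda^t$ in a power series $F$, for a time index $t$. |
| Stable | Analytic on a neighborhood of the closed unit disc. |
| $\lVert F\rVert_\infty$ | Maximum spectral norm on that disc. |
| $\lVert\cdot\rVert_{\rm F}$ | Frobenius norm. |
| $\otimes$ | Kronecker product. |

There are $N$ nodes. Node $i$ has a state $x_i$, an input $u_i$ and a measurement $y_i$ of arbitrary finite dimensions, possibly zero. The total state dimension is positive. Matrices are partitioned by nodes, and all system coefficients are real. The plant is
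$$x=\lambda Ax+\lambda Bu+w,\qquad y=Cx+\nu, \tag{1}$$
with signals that vanish for $t<0$. We write $d=(w,\nu)$ and $v=(x,u)$, and define
$$T=\begin{bmatrix}I-\lambda A&-\lambda B\end{bmatrix},\quad V=\begin{bmatrix}I-\lambda A\\-C\end{bmatrix},\quad E_1=\begin{bmatrix}I&0\end{bmatrix},\quad E_2=\begin{bmatrix}I\\0\end{bmatrix}.$$
Thus $Tv=E_1d$ and $TE_2=E_1V$. Both $\|T\|_\infty$ and $\|V\|_\infty$ are at most
$$\alpha=1+\|A\|+\|B\|+\|C\|.$$

A *matrix signal* is a sequence $Y(t)$, $t\in\mathbb Z$, of real matrices with $r$ columns such that $\|Y\|^2=\sum_t\|Y(t)\|_{\rm F}^2<\infty$. Its rows are partitioned by nodes. A transfer matrix $F$ acts on each column, that is, as $F\otimes I_r$.

## III. Feedback Control subject to Sparsity and Delay Constraints

### A. Specification of the Constraints

Let $\tau_{ij}\in\{0,1,2,\dots,\infty\}$ be the delay from node $j$ to node $i$, where $\tau_{ii}=0$ and $\tau_{ik}\le\tau_{ij}+\tau_{jk}$. Sparsity constraints correspond to $\tau_{ij}\in\{0,\infty\}$. We write $(j,s)\preceq(i,t)$ if $t-s\ge\tau_{ij}$. This relation is transitive.

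**Definition III.1.** A controller is *admissible* if $u_i(t)$ is a Borel function of the measurements $y_j(s)$ with $(j,s)\preceq(i,t)$. It may be nonlinear and time-varying. Its *gain* is the least $\gamma\in[0,\infty]$ such that $\|v\|\le\gamma\|d\|$ for all $d\in\ell^2$. The infimum of the gains of admissible controllers is denoted by $\gamma^*$.

Let $\mathcal S$ be the set of matrix power series $F$, of any block dimensions, with $F_{ij}(t)=0$ for $t<\tau_{ij}$. It is closed under sums and products. By the Neumann series, it also contains the inverses of its elements with constant term $I$. An LTI controller $u=Ky$ is admissible exactly when $K\in\mathcal S$.

### B. Quadratic Invariance

**Assumption III.2.** Throughout the paper, $\lambda A$, $\lambda B$ and $C$ belong to $\mathcal S$.

Then $G=C(I-\lambda A)^{-1}\lambda B$ is in $\mathcal S$, so $KGK\in\mathcal S$ for every $K\in\mathcal S$.

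The assumption covers every constraint that is QI with respect to the graph of the realization. To see this, make each scalar state, input and output a node. Give the edges of $A$ and $B$ length one, and those of $C$ length zero. Join each measurement to each input by an edge whose length is the prescribed delay, and let $\tau$ be the shortest-path length. The QI inequality [4, (6)] says that a detour through the plant never shortens a measurement-to-input delay. The constraint on the controller is therefore unchanged.

**Remark III.3.** Every admissible controller has two properties.

(a) The value $v_i(t)$ is a Borel function of the $d_j(s)$ with $(j,s)\preceq(i,t)$. This follows by induction on $t$, from (1), Assumption III.2 and transitivity.

(b) If $v$ is the response to $d$, and $\xi$ vanishes for $t<0$, then $v-E_2\xi$ is the response to $d-V\xi$. Indeed, this substitution preserves (1), $y$ and $u$.

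**Proposition III.4** (cf. [7]). *A stable rational $\Phi$ is the closed-loop map $d\mapsto v$ of a rational $K\in\mathcal S$ if and only if*
$$\Phi\in\mathcal S,\qquad T\Phi=E_1,\qquad \Phi V=E_2. \tag{2}$$

*Proof.* Necessity follows from (1) and Remark III.3. Conversely, (2) gives $\Phi_{11}(0)=I$, so $K=\Phi_{22}-\Phi_{21}\Phi_{11}^{-1}\Phi_{12}$ is in $\mathcal S$. The signal $v=\Phi d$ satisfies the state equation. With $y=Cx+\nu$, we have $d-Vx=(-\lambda Bu,y)$ and $\Phi(d-Vx)=(0,u)$. Eliminating $-\lambda Bu$ gives $u=Ky$. ∎

### C. Frames and the Hautus Margin

**Definition III.5.** A *frame of rank $r$* is a collection of subspaces $M_i(t)\subseteq\mathbb R^r$, $t\in\mathbb Z$, such that
$$M_j(s)\subseteq M_i(t)\quad\text{whenever }(j,s)\preceq(i,t).$$
We also require that $M_i(t)=0$ for all sufficiently negative $t$, and that $M_i(t)=\mathbb R^r$ for all sufficiently large $t$.

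One may think of $M_i(t)$ as the part of an $r$-dimensional message that has reached node $i$ by time $t$. Let $\Pi_i(t)$ be the orthogonal projection onto $M_i(t)\ominus M_i(t-1)$, and put
$$\Theta_i(\lambda)=\sum_t\lambda^t\Pi_i(t),\qquad (\Theta Y)_i(t)=\sum_sY_i(t-s)\Pi_i(s).$$
We also use $\Theta$ as the name of the frame. Let $\mathcal M$ be the space of matrix signals for which the rows of each $Y_i(t)$ lie in $M_i(t)$. The operator $\Theta$ is unitary. It maps the signals supported on $t\ge0$ onto $\mathcal M$, and those supported on $t<0$ onto $\mathcal M^\perp$.

The *retiming* of $F$ is
$$F^\Theta=\Theta^{-1}(F\otimes I_r)\Theta,\qquad F^\Theta_{ij}=F_{ij}\otimes\Theta_i^{-1}\Theta_j .$$
It does not change if the whole frame is shifted in time.

**Proposition III.6.** *If $F\in\mathcal S$ is stable, then $F^\Theta$ is stable and $\|F^\Theta\|_\infty=\|F\|_\infty$.*

*Proof.* We have $\Theta_i^{-1}\Theta_j=\sum_{s,t}\lambda^{s-t}\Pi_i(t)\Pi_j(s)$. If $t-s>\tau_{ij}$, then $M_j(s)\subseteq M_i(t-1)$ and the term vanishes. Hence $F^\Theta$ has no pole at zero. The norms agree because each $\Theta_i$ is unitary on the unit circle. ∎

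**Definition III.7.** The *margin* $\delta$ is the largest number such that
$$\|T^\Theta(\lambda)^*p\|\ge\delta\|p\|,\qquad \|V^\Theta(\lambda)p\|\ge\delta\|p\| \tag{3}$$
for all frames, all $|\lambda|\le1$ and all complex vectors $p$. Allowing only frames of rank one defines $\delta_1$.

For $\Theta=I$, (3) is the Hautus test for stabilizability and detectability. Taking also $\lambda=0$ shows that $\delta\le\delta_1\le1$.

## IV. Main Result

We need two preparatory results. The first extracts a linear response from an arbitrary controller.

**Proposition IV.1.** *Fix a frame and an admissible controller of gain $\gamma<\infty$. Let $D$ and $X$ be matrix signals that vanish for $t<0$ and satisfy $D-VX\in\mathcal M$. Then there is a matrix signal $Y$ with*
$$\|Y\|\le\gamma\|D\|,\qquad TY=E_1D,\qquad Y-E_2X\in\mathcal M .$$

*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^r$, let $v$ be the response to $d=Dg$, and set $Y=\mathbb E[vg^\top]$. Bessel's inequality gives $\|Y\|^2\le\mathbb E\|v\|^2\le\gamma^2\|D\|^2$. The state equation gives $TY=E_1D$.

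By Remark III.3(b), $v-E_2Xg$ is the response to $(D-VX)g$. By Remark III.3(a), its value at $(i,t)$ depends only on the projection of $g$ onto $M_i(t)$. The complementary projection of $g$ is independent of this one and has mean zero. Hence $Y-E_2X\in\mathcal M$. ∎

The second result solves a Bézout equation within one frame, at the price of polynomial growth in time. For an integer $m\ge1$, define the decreasing sequence
$$\omega_t=\binom{t+m+1}{t}^{-1},\qquad\text{so that}\qquad\sum_{t\ge0}\frac{z^t}{\omega_t}=(1-z)^{-(m+2)}. \tag{4}$$

**Proposition IV.2.** *Let $F\in\mathcal S$ be a polynomial with $\|F\|_\infty\le b$, and fix a frame with $M_i(t)=0$ for $t<0$. Suppose that $\|F^\Theta(\lambda)^*p\|\ge\mu\|p\|$ on the disc, where $\mu>0$, and let $m\ge2b^2/\mu^2$. Let $Z$ be a constant matrix whose blocks $Z_i$ have their rows in $M_i(0)$. Then there is a power series $Y$, depending linearly on $Z$, such that $FY=Z$, the rows of $Y_i(t)$ lie in $M_i(t)$, and*
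$$\sum_t\omega_t\|Y(t)\|_{\rm F}^2\le2\mu^{-2}\|Z\|_{\rm F}^2 .$$

*Proof.* Give the disc the measure $\frac{m+1}{\pi}(1-|\lambda|^2)^m\,d\text{Area}$. An analytic vector function $f$ then has squared $L^2$ norm $\sum_t\omega_t\|f(t)\|^2$. Let $\mathcal H$ be the subspace of analytic functions in $L^2$, and let $\mathcal B$ be the orthogonal projection onto it.

For $p\in\mathcal H$, put $f=(F^\Theta)^*p$, so that $\bar\partial f=((F^\Theta)')^*p$. Proposition III.6 and the Schwarz–Pick inequality give $\|(F^\Theta)'(\lambda)\|\le b/(1-|\lambda|^2)$. We apply the estimate of Appendix II with
$$\psi=-m\log(1-|\lambda|^2),\qquad \partial\bar\partial\psi=m(1-|\lambda|^2)^{-2}.$$
It gives $\|f-\mathcal Bf\|^2\le(b^2/m)\|p\|^2$. Since $\|f\|\ge\mu\|p\|$,
$$\|\mathcal Bf\|^2\ge(\mu^2-b^2/m)\|p\|^2\ge\tfrac12\mu^2\|p\|^2 .$$
The map $p\mapsto\mathcal Bf$ is the adjoint of multiplication by $F^\Theta$ on $\mathcal H$. That multiplication therefore has a right inverse of norm at most $\sqrt2/\mu$.

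Apply this right inverse to $Z$ and take real parts of the coefficients. We obtain $W$ with $F^\Theta W=Z$. Set $Y=\Theta W$. Since $\Theta Z=Z$, we have $FY=Z$. Moreover,
$$Y_i(t)=\sum_{s=0}^tW_i(t-s)\Pi_i(s)$$
has its rows in $M_i(t)$. The terms of this sum are orthogonal, and $\omega_t\le\omega_{t-s}$. Hence $\sum_t\omega_t\|Y(t)\|_{\rm F}^2\le\sum_t\omega_t\|W(t)\|_{\rm F}^2$. ∎

We can now state the main result.

---

**Theorem IV.3.** *Let the plant (1) and the delays $\tau$ satisfy Assumption III.2.*

- ***Necessity:*** *If an admissible controller has gain $\gamma<\infty$, then $\delta\ge1/\gamma$.*
- ***Sufficiency:*** *If $\delta>0$, put $\kappa=\alpha/\delta$ and $\Gamma=(5\kappa)^{12\kappa^2}$. There are stable rational $R,L\in\mathcal S$ with*
$$TR=I,\qquad LV=I,\qquad\|R\|_\infty\le\Gamma,\qquad\|L\|_\infty\le\Gamma, \tag{5}$$
*and there is a rational controller $K\in\mathcal S$ of gain at most $(5\kappa)^{25\kappa^2}$.*

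*In particular, a family of such problems with $\sup\alpha<\infty$ has $\sup\gamma^*<\infty$ if and only if $\inf\delta>0$.*

---

*Proof.* **Necessity.** Fix a frame, a vector $p$ and a point $|\lambda_0|<1$. The statements below about real signals extend to complex ones by treating real and imaginary parts separately.

Shift the frame so that $M_i(t)=0$ for $t<0$, and apply Proposition IV.1 with $X=0$ and no measurement noise. After retiming, it says that every $f$ in the Hardy space $H^2$ equals $T^\Theta e$ for some $e\in H^2$ with $\|e\|\le\gamma\|f\|$. For $f=p/(1-\bar\lambda_0\lambda)$, evaluation at $\lambda_0$ gives
$$\frac{\|p\|^2}{1-|\lambda_0|^2}=\langle e(\lambda_0),T^\Theta(\lambda_0)^*p\rangle\le\frac{\gamma\|p\|\,\|T^\Theta(\lambda_0)^*p\|}{1-|\lambda_0|^2}.$$
This is the first inequality of (3), with constant $1/\gamma$.

Next, let $X\in\mathcal M^\perp$ have finite support. Shift $X$ and the frame together so that $X$ vanishes for $t<0$, and let $D$ be the projection of $VX$ onto $\mathcal M^\perp$. Proposition IV.1 gives $\|X\|\le\|Y\|\le\gamma\|D\|$. After retiming, and by density,
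$$\|\xi\|^2\le\gamma^2\sum_{t<0}\|(V^\Theta\xi)(t)\|^2$$
for every $\xi\in\ell^2$ supported on $t<0$. Take $\xi(t)=\lambda_0^{-1-t}p$ for $t<0$. At those times $(V^\Theta\xi)(t)=\lambda_0^{-1-t}V^\Theta(\lambda_0)p$, which proves the second inequality. Both inequalities extend to $|\lambda_0|=1$ by continuity.

**Sufficiency.** We construct $R$ in three steps.

*Step 1: one covariance at a time.* Put
$$\rho=1+\frac1{4\kappa},\qquad F(\lambda)=T(\rho\lambda),\qquad m=\lceil18\kappa^2\rceil .$$
Then $F-T\in\mathcal S$ and $\|F-T\|_\infty\le\delta/4$. By Proposition III.6, the bounds required in Proposition IV.2 hold in every frame with $b=3\alpha/2$ and $\mu=\delta/2$.

Let $Z$ be an invertible matrix of the size of $A$, and let $h\ge1$. For $0\le t<h$, let $M_i(t)$ be the span of the rows of all $Z_j$ with $\tau_{ij}\le t$. Let $M_i(t)$ be zero for $t<0$ and the whole space for $t\ge h$. By the triangle inequality, this is a frame.

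Apply Proposition IV.2, and let $h\to\infty$ along a subsequence on which every coefficient of $Y$ converges. In the limit, the rows of $Y_i(t)$ are combinations of the rows of those $Z_j$ with $\tau_{ij}\le t$. Therefore $\tilde R=YZ^{-1}$ belongs to $\mathcal S$ and satisfies $F\tilde R=I$. By Fatou's lemma,
$$\operatorname{tr}\big(\mathcal G(\tilde R)ZZ^\top\big)\le8\delta^{-2}\operatorname{tr}(ZZ^\top),\qquad \mathcal G(\tilde R):=\sum_t\omega_t\tilde R(t)^\top\tilde R(t). \tag{6}$$

*Step 2: all covariances at once.* Let $\mathcal C$ be the set of symmetric matrices that dominate, in the semidefinite order, a finite $\mathcal G(\tilde R)$ with $\tilde R\in\mathcal S$ and $F\tilde R=I$. This set is nonempty, and it is convex because $\mathcal G$ is matrix convex.

Suppose that $9\delta^{-2}I\notin\mathcal C$. Separation gives a symmetric $\Sigma\ne0$ with $\operatorname{tr}(\Sigma X)\ge9\delta^{-2}\operatorname{tr}\Sigma$ for all $X\in\mathcal C$. The matrix $\Sigma$ is positive semidefinite because $\mathcal C$ is closed under adding such matrices. Using (6) with $ZZ^\top=\Sigma+\varepsilon I$, we obtain
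$$9\operatorname{tr}\Sigma\le8\operatorname{tr}(\Sigma+\varepsilon I),$$
which is false for small $\varepsilon>0$. Hence $F$ has a right inverse $\tilde R\in\mathcal S$ with $\|\mathcal G(\tilde R)\|\le9\delta^{-2}$.

*Step 3: stability.* Set $R(\lambda)=\tilde R(\lambda/\rho)$. This series converges for $|\lambda|<\rho$ and satisfies $TR=I$. The Cauchy–Schwarz inequality, (4) and $1-\rho^{-2}\ge1/(5\kappa)$ give
$$\|R\|_\infty\le3\delta^{-1}(1-\rho^{-2})^{-(m+2)/2}\le3\kappa(5\kappa)^{9\kappa^2+3/2}<\Gamma. \tag{7}$$
Let $R_n$ be the Taylor polynomials of $R$. Then $TR_n$ has constant term $I$ and tends to $I$ uniformly on the closed disc. For large $n$ we may replace $R$ by $R_n(TR_n)^{-1}$, which is rational, stable and in $\mathcal S$.

To construct $L$, note that the subspaces $M_i(-t-1)^\perp$ form a frame for the transposed delays $\tau_{ji}$, with filters $\Theta_i^{-1}$. Every frame for those delays arises in this way, and the corresponding retiming of $V^\top$ is $(V^\Theta)^\top$. Steps 1–3 therefore apply to $V^\top$ and yield $L^\top$.

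Finally, define
$$P_1=I-RT,\qquad P_2=I-VL,\qquad\Phi_0=E_2L+RE_1P_2. \tag{8}$$
Since $TE_2=E_1V$ and $P_2V=0$, the map $\Phi_0$ satisfies (2). Its norm is at most $3\alpha\Gamma^2\le(5\kappa)^{25\kappa^2}$. Proposition III.4 supplies $K$. ∎

### A. An Example: Sharpness of the Bound

Take one node with $n$ states, $B=e_n$, $C=I$ and $A=2I+U$, where $Ue_1=0$ and $Ue_{k+1}=\sqrt{k/n}\,e_k$. Then $\alpha\le6$, and every retiming of $F$ equals $F\otimes I$.

On finitely supported sequences, define $Se_k=\sqrt{k/n}\,e_{k+1}$ for all $k\ge1$. Since $S^*S-SS^*=I/n$, every $p\in\mathbb C^n$ and $z\in\mathbb C$ satisfy
$$\|(zI-U^\top)p\|^2+|B^\top p|^2=\|(zI-S)p\|^2\ge\|p\|^2/n .$$
Using this for $|\lambda|\ge1/4$, and $\|A\|\le3$ for $|\lambda|\le1/4$, we obtain $\delta\ge1/(4\sqrt n)$.

Now apply the impulse $w(0)=B$ under any controller of finite gain. The first state is a nonzero constant times $\lambda^{n-1}(1+\lambda u)/(1-2\lambda)^n$. Thus $1+\lambda u$ has a zero of order at least $n$ at $1/2$. Dividing by the corresponding Blaschke product and evaluating at zero gives $1+\|u\|^2\ge4^n$. As $\|x\|\ge1$, we conclude that
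$$\gamma^*\ge2^n\ge2^{1/(16\delta^2)}.$$
For bounded $\alpha$, the estimate $\log\gamma^*=O(\delta^{-2}\log(2/\delta))$ is therefore sharp up to the logarithm.

### B. A Youla-like Parametrization with Size-Independent Coefficients

**Corollary IV.4.** *If $\delta>0$, the stable closed-loop maps of the rational controllers in $\mathcal S$ are exactly*
$$\Phi_0+P_1QP_2,\qquad Q\in\mathcal S\text{ stable and rational}.$$
*The norms of $\Phi_0$, $P_1$ and $P_2$ are bounded in terms of $\alpha/\delta$ alone.*

*Proof.* These maps satisfy (2) because $TP_1=0$ and $P_2V=0$. Conversely, if $\Phi$ satisfies (2), then $Q=\Phi-\Phi_0$ obeys $P_1QP_2=Q$. The bounds follow from (5) and (8). ∎

### C. Norm-Optimal Control Design

Each frame defines a centralized problem, with no sparsity or delay constraint:
$$\gamma(\Theta)=\inf\{\|\Psi\|_\infty:\ \Psi\text{ stable},\ T^\Theta\Psi=E_1\otimes I,\ \Psi V^\Theta=E_2\otimes I\}.$$
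Let $\gamma_{\rm LTI}$ be the infimum of the gains of rational controllers in $\mathcal S$.

---

**Theorem IV.5.** *Under Assumption III.2, $\ \gamma^*=\gamma_{\rm LTI}=\sup_\Theta\gamma(\Theta)$.*

---

*Proof.* Clearly $\gamma^*\le\gamma_{\rm LTI}$, and Proposition III.6 gives $\gamma(\Theta)\le\gamma_{\rm LTI}$. A feasible $\Psi$ contains a right inverse of $T^\Theta$ and a left inverse of $V^\Theta$, so $\sup_\Theta\gamma(\Theta)\ge1/\delta$. Together with Theorem IV.3, this shows that all three quantities are infinite if $\delta=0$. Assume that $\delta>0$.

Restrict all signals to $0\le t<h$. This restriction preserves products of causal operators. Let $c_h$ be the minimum of $\|\Phi_0+P_1QP_2\|$ over finite matrices $Q$ whose $((i,t),(j,s))$ block vanishes unless $(j,s)\preceq(i,t)$. Let $\Phi_h$ be a minimizing closed-loop map. It has the same block pattern and satisfies the two equations of (2) on the horizon. Also, $1\le c_h\le\|\Phi_0\|_\infty$.

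For $|\lambda|=1$, consider the isometry $U_\lambda f=h^{-1/2}(\lambda^{-t}f)_{0\le t<h}$. Then $\Psi_h(\lambda)=U_\lambda^*\Phi_hU_\lambda$ is a polynomial in $\mathcal S$ of norm at most $c_h$. The differences $T(\lambda)U_\lambda^*-U_\lambda^*T$ and $VU_\lambda-U_\lambda V(\lambda)$ each consist of one boundary term of norm $O(h^{-1/2})$. Hence $T\Psi_h-E_1$ and $\Psi_hV-E_2$ are $O(h^{-1/2})$. The map $\Phi_0+P_1(\Psi_h-\Phi_0)P_2$ therefore differs from $\Psi_h$ by $O(h^{-1/2})$, and
$$\gamma_{\rm LTI}\le c_h+O(h^{-1/2}). \tag{9}$$

It remains to bound $c_h$. By duality between the spectral and nuclear norms, there are matrix signals $D$ and $W$ of norm one, supported on the horizon, such that
$$\langle\Phi_0D,W\rangle=c_h,\qquad\langle P_1QP_2D,W\rangle=0\quad\text{for all such }Q .$$
For $0\le t<h$, let $M_i(t)$ be the span of the rows of all $(P_2D)_j(s)$ with $(j,s)\preceq(i,t)$. Complete this to a frame by taking zero for $t<0$ and the whole space for $t\ge h$. Then $P_2D\in\mathcal M$. On the horizon, the signals $QP_2D$ exhaust $\mathcal M$. By causality,
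$$\|\Phi_0D+P_1Y'\|\ge\langle\Phi_0D+P_1Y',W\rangle=c_h\qquad\text{for all }Y'\in\mathcal M. \tag{10}$$

Let $\Psi$ be feasible for this frame. The operator $\Phi=\Theta\Psi\Theta^{-1}$ preserves $\mathcal M$, as does $\Phi_0$. Moreover $\Phi=\Phi_0+P_1(\Phi-\Phi_0)P_2$. Thus (10) gives $\gamma(\Theta)\ge c_h$.

For an admissible controller of finite gain $\gamma$, apply Proposition IV.1 with $X=LD$. The signal $Y'=Y-E_2LD$ lies in $\mathcal M$ and satisfies $TY'=E_1P_2D$. Hence $Y=\Phi_0D+P_1Y'$, and (10) gives $\gamma\ge c_h$. Letting $h\to\infty$ in (9) completes the proof. ∎

## V. Scalar Frames and the Geometry of the Network

A frame of rank one has filters $\Theta_i=\lambda^{\varphi_i}$, where the integers $\varphi_i$ satisfy $\varphi_i-\varphi_j\le\tau_{ij}$. Retiming multiplies the $(i,j)$ block by $\lambda^{\varphi_j-\varphi_i}$. Thus $\delta_1$ measures nearly uncontrollable or unobservable modes of the plant itself, in exponentially weighted norms. This section determines when such modes are the only obstruction.

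### A. An Example that Passes Every Scalar Test

Put $a=2/3$, $\theta=a\sqrt2<1$, and
$$J=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.$$

**Proposition V.1.** *For every invertible complex diagonal $3\times3$ contraction $\Delta$, there is a matrix $H$ with $\|H\|\le4/3$ and $\|aJ\Delta+\Delta H\|\le\theta$.*

*Proof.* A simultaneous permutation of rows and columns changes $J$ at most by a sign. We may therefore assume that $|\Delta_{11}|\ge|\Delta_{22}|\ge|\Delta_{33}|$. Let
$$U=\begin{bmatrix}0&-1&1\\0&-1&-1\\0&0&0\end{bmatrix},\qquad H=a\Delta^{-1}U\Delta .$$
Since $U$ is upper triangular, $\|H\|\le a\|U\|_{\rm F}=4/3$. The two nonzero rows of $J+U$ are orthogonal and have length $\sqrt2$. Finally, $aJ\Delta+\Delta H=a(J+U)\Delta$. ∎

Consider the butterfly network with nodes $(l,\sigma)$, where $0\le l\le k$ and $\sigma\in\{1,2,3\}^k$. An edge leads from $(l-1,\sigma')$ to $(l,\sigma)$ when the two words agree outside position $l$. Let $\tau$ be the directed distance. Each node has one scalar state. With $J_l$ denoting the action of $J$ on the $l$th letter, the plant is
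$$x^0=w^0,\qquad x^l=\lambda\,(aJ_lx^{l-1}+u^{l-1})+w^l,\qquad y=x+\nu. \tag{11}$$

**Proposition V.2.** *For every $k\ge1$, this network has $\alpha<5$ and $\delta_1\ge1/30$, whereas $\gamma^*\ge(2/\sqrt3)^k$.*

*Proof.* We have $\|A\|=2/\sqrt3$ and $\|B\|=\|C\|=1$. Since $C=I$, the second inequality in (3) holds with constant one.

Fix a scalar frame and $0<|\lambda|\le1$, and write $T^\Theta(\lambda)=[\,I-\hat A,\ -\hat B\,]$. The edges between consecutive layers split into groups with three sources and three targets. Within a group, no target's $\varphi$ exceeds the least source value by more than one. The group's blocks of $\hat A$ and $\hat B$ can therefore be written as $a\Delta'J\Delta$ and $\Delta'\Delta$, with invertible diagonal contractions $\Delta$ and $\Delta'$.

Choose $H$ group by group from Proposition V.1, so that $\|\hat A+\hat BH\|\le\theta$. Then
$$\begin{bmatrix}I\\H\end{bmatrix}(I-\hat A-\hat BH)^{-1}$$
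is a right inverse of $T^\Theta(\lambda)$ of norm at most $(5/3)/(1-\theta)<30$. Continuity covers $\lambda=0$.

For the lower bound, put $O=J/\sqrt3$. The matrix $\Lambda=O^\top O$ is an orthogonal projection of rank two, and $O\Lambda=O$. For a standard Gaussian vector $g$, define
$$p^0=\Lambda^{\otimes k}g,\qquad p^l=O_lp^{l-1}.$$
Then $\|p^l\|=\|p^0\|$ and $O_l^\top p^l=p^{l-1}$. Take an admissible controller of gain $\gamma<\infty$, and apply only the disturbance $w^0(0)=p^0$. The vectors $\xi^l=x^l(l)$ and $\zeta^l=u^l(l)$ obey
$$\xi^0=p^0,\qquad\xi^l=aJ_l\xi^{l-1}+\zeta^{l-1}. \tag{12}$$

By Remark III.3(a), $\zeta^{l-1}_\sigma$ depends only on entries $p^0_{\sigma'}$ with $\sigma'_l=\sigma_l$. The covariance of $p^l$ with $p^0$ is $O^{\otimes l}\otimes\Lambda^{\otimes(k-l)}$, and $O$ has zero diagonal. Hence $p^l_\sigma$ is independent of those entries, and $\mathbb E\langle\zeta^{l-1},p^l\rangle=0$. Iterating (12), we obtain
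$$(a\sqrt3)^k\,\mathbb E\|p^0\|^2=\mathbb E\langle\xi^k,p^k\rangle\le\gamma\,\mathbb E\|p^0\|^2. \tag{13}$$
Since $a\sqrt3=2/\sqrt3$, the claim follows. ∎

By Theorem IV.3, $\delta\to0$ along this family, although $\delta_1$ stays above $1/30$.

### B. Theorem IV.3 Revisited

Let $\mathfrak G$ be a family of finite connected undirected graphs with uniformly bounded degrees. Let $\beta(n)$ be the largest number of nodes in a ball of radius $n$ in any of them. The family has *subexponential growth* if $n^{-1}\log\beta(n)\to0$. A plant *lives on* a graph if $A_{ij}$, $B_{ij}$ and $C_{ij}$ vanish unless $i$ and $j$ are equal or adjacent.

---

**Theorem V.3.** *The following statements are equivalent.*

1. *The family $\mathfrak G$ has subexponential growth.*
2. *For all $\alpha_0,\delta_0>0$, the gain $\gamma^*$ is uniformly bounded over all plants and delays such that the plant lives on a graph in $\mathfrak G$, Assumption III.2 holds, $\alpha\le\alpha_0$ and $\delta_1\ge\delta_0$. The node dimensions are unrestricted.*

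*Under statement 1, every such problem with $\delta_1>0$ satisfies*
$$\gamma^*\le s^2(5\kappa)^{25\kappa^2},\qquad\kappa=\frac{\alpha}{\delta_1},\qquad s=\sum_{n\ge0}\beta(n)\Big(1+\frac1{5\kappa\beta(1)}\Big)^{-n}. \tag{14}$$

---

*Proof.* We prove (14), which shows that statement 1 implies statement 2. The converse is proved in Appendix I.

Define $\rho$, $m$ and $\Gamma$ as in Theorem IV.3, using the present $\kappa$. Put $\chi=1+1/(5\kappa\beta(1))$. Fix a node $j$, and let
$$W=\operatorname{diag}_i\big(\chi^{\operatorname{dist}(i,j)}I\big),\qquad F(\lambda)=W\,T(\rho\lambda)\,W^{-1}.$$
Each block row and block column of $T(\rho\lambda)$ has at most $\beta(1)$ nonzero blocks, each of norm at most $5\alpha/4$. Conjugation by $W$ multiplies each of them by a number within $\chi-1$ of one. Therefore $F\in\mathcal S$ and $\|F-T\|_\infty\le\delta_1/2$.

Apply Proposition IV.2 to the scalar frame $\varphi_i=\min(\tau_{ij},h)$ and to the vectors $Z$ supported at node $j$. Use linearity in $Z$, and let $h\to\infty$ along a subsequence as before. We obtain the $j$th block column $\tilde R_j$ of a right inverse of $F$. It has the pattern required by $\mathcal S$ and satisfies $\|\mathcal G(\tilde R_j)\|\le8\delta_1^{-2}$.

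Take $W^{-1}\tilde R_j(\lambda/\rho)$ as the $j$th block column of $R$, and repeat for every $j$. Then $R\in\mathcal S$ and $TR=I$. As in (7),
$$\|R_{ij}\|_\infty<\Gamma\chi^{-\operatorname{dist}(i,j)}.$$
Schur's test gives $\|R\|_\infty<s\Gamma$. The rational approximation, the construction of $L$ and formula (8) now apply unchanged, and they yield (14). ∎

**Remark V.4.** With $W=I$, the same proof needs no graph and gives $\|R\|_\infty,\|L\|_\infty\le\sqrt N\,\Gamma$. Hence $\gamma^*\le N(5\kappa)^{25\kappa^2}$ on every network, with $\kappa=\alpha/\delta_1$. Proposition V.2, in which $N=(k+1)3^k$, shows that some positive power of $N$ is unavoidable.

## VI. Conclusions

For discrete-time networks with bounded matrices and constraints that are QI for the realization, size-independent stabilizability is equivalent to a uniform Hautus test over all frames. The same frames express the constrained optimal gain as a supremum of centralized optima. On bounded-degree graphs with unrestricted node dimensions, scalar frames suffice exactly under subexponential growth.

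Each frame certifies a lower bound on the gain. The margin is an infimum over infinitely many frames, however, and we do not claim an efficient algorithm for computing it. We also leave open the characterization of the graphs on which scalar frames suffice when the node dimensions are bounded.

## Appendix I

Suppose that $\mathfrak G$ does not have subexponential growth. We construct problems that violate statement 2 of Theorem V.3.

### A. Finding a Ternary Tree

Since $\beta$ is submultiplicative, there is $\eta>0$ with $\beta(h)\ge e^{\eta h}$ for all $h$. Take a breadth-first tree of a largest ball of radius $h$, rooted at its center.

Give each leaf *order* zero. Give every other node the largest order of its children, increased by one if at least two children attain it. Let $n$ be the order of the root. At each node that is not a leaf, designate one child of largest order. A step to any other child lowers the order, so a path from the root contains at most $n$ such steps.

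Put $b=\beta(1)$ and $z=\eta/(2b)<1$. Counting paths gives
$$e^{\eta h}\le\sum_{t\le h}\sum_{l\le n}\binom tlb^l\le(h+1)z^{-n}(1+bz)^h\le(h+1)z^{-n}e^{\eta h/2}.$$
Hence $k=\lfloor n/2\rfloor\ge ch$ for some $c>0$ and all large $h$.

Call two nodes *unrelated* if neither is an ancestor of the other. A node of order at least $e\ge1$ has two unrelated proper descendants of order at least $e-1$. To find them, descend to a lowest node of order at least $e$ and take two of its children. Applying this twice, we can mark nodes $o_\sigma$, indexed by the words of length at most $k$ in $\{1,2,3\}$, as follows. The empty word marks the root, and $o_{1\sigma},o_{2\sigma},o_{3\sigma}$ are pairwise unrelated proper descendants of $o_\sigma$.

The nodes strictly between $o_\sigma$ and these three descendants are the *relays* of $\sigma$. By unrelatedness, relays are unmarked, and distinct words have disjoint sets of relays.

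### B. The Plant and Its Margins

Fix $0<q<1$ with $q(2/\sqrt3)^c>1$. If $\sigma$ has length $k-l$, give $o_\sigma$ and its relays the state space $(\mathbb R^3)^{\otimes l}$. Each marked node other than the root has an input of the same dimension as its state. All remaining dimensions are zero.

A relay sends its state to its parent. The node $o_{j\sigma}$ sends to its parent the vector
$$x\otimes aJe_j+u\otimes e_j ,$$
where $x$ and $u$ are its own state and input. The next state of a node is $q$ times the sum of the messages it receives, plus the disturbance. Take $C=I$. Let $\tau$ be the directed distance along the tree towards the root, with $\tau=\infty$ where no such path exists.

This plant lives on the graph and satisfies Assumption III.2. Each node receives at most three messages, so $\|A\|,\|B\|\le\sqrt3$ and $\alpha<6$.

*The scalar margin is bounded below.* Only the first inequality of (3) needs checking. Fix a scalar frame and $0<|\lambda|\le1$. Write
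$$T^\Theta(\lambda)=[\,I-\hat A_0-\hat A_1,\ -\hat B\,],$$
where $\hat A_0$ contains the columns of the relays and $\hat A_1$ those of the marked nodes. Every nonzero block of $\hat A_0^{\,t}$ has norm at most $q^t$. There are at most three such blocks in each row and one in each column. Hence $\|(I-\hat A_0)^{-1}\|\le\sqrt3/(1-q)$.

On its way to $o_\sigma$, the message of $o_{j\sigma}$ is multiplied by a nonzero scalar $\Delta_{jj}$ of modulus at most one. For each triple, take $H$ from Proposition V.1, and assemble the blocks $I\otimes H$ into $\hat H$. Put
$$\Xi=(I-\hat A_0)^{-1}(\hat A_1+\hat B\hat H),$$
and let $P_*$ be the projection onto the states of the marked nodes. Then $\Xi=\Xi P_*$. The nonzero blocks of $P_*\Xi$ are the matrices $I\otimes(aJ\Delta+\Delta H)$, which act from disjoint triples to distinct targets. Thus $\|P_*\Xi\|\le\theta$, and $\|\Xi^t\|\le\|\Xi\|\theta^{t-1}$ for $t\ge1$. It follows that
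$$\begin{bmatrix}I\\\hat H\end{bmatrix}(I-\Xi)^{-1}(I-\hat A_0)^{-1}$$
is a right inverse of $T^\Theta(\lambda)$ whose norm is bounded in terms of $q$ alone. Continuity again covers $\lambda=0$. So $\delta_1$ is bounded below independently of $h$.

*The gain is unbounded.* Write $|o|$ for the depth of a node $o$, and take $p^0$ as in Proposition V.2. At each node $o=o_\sigma$ with $\sigma$ of length $k$, inject $q^{-|o|}p^0_\sigma$ at time $h-|o|$. This disturbance has norm at most $q^{-h}\|p^0\|$.

For the marked nodes with words of length $k-l$, collect the vectors $q^{|o|}x_o(h-|o|)$ into $\xi^l$. Collect the inputs, scaled and timed in the same way, into $\zeta^l$. Here the first $l$ letters index the coordinates within a node, and the remaining letters index the node. These vectors satisfy (12).

The input at $o_{j\sigma}$ depends only on disturbances in its own subtree, which are the entries of $p^0$ whose words end in $j\sigma$. The independence argument leading to (13) therefore applies, and gives
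$$\gamma^*\ge q^h(2/\sqrt3)^k\ge\big(q(2/\sqrt3)^c\big)^h\longrightarrow\infty .$$
This completes the proof of Theorem V.3. ∎

## Appendix II

**Theorem** (Hörmander [16]; for this form see [17, Lecture 1]). *Let $\psi$ be smooth on the open unit disc, with $\partial\bar\partial\psi>0$, where $\partial=\partial/\partial\lambda$ and $\bar\partial=\partial/\partial\bar\lambda$. Let $\mathcal B$ be the orthogonal projection of $L^2(e^{-\psi})$ onto its analytic elements. Every smooth $f\in L^2(e^{-\psi})$ satisfies*
$$\int|f-\mathcal Bf|^2e^{-\psi}\le\int\frac{|\bar\partial f|^2}{\partial\bar\partial\psi}\,e^{-\psi}.$$

Summing over components gives the same inequality for vector functions, with no dependence on their dimension.
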